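# How often is the spline estimator unique in functional quantile regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardot, Crambes and Sarda estimate the coefficient of a functional linear quantile model by a spline on $k$ intervals, with a penalty of weight $\rho$ on its $m$-th derivative. Their theorem asserts that the estimator is unique with probability tending to one, and bounds its prediction error. We give counterexamples to both assertions and prove replacements. The replacements assume bounded curves with injective covariance, a coefficient of smoothness $p$, error densities uniformly positive and Lipschitz near zero, and $\rho\to0$, $n\rho^2\to\infty$, $k^{-2p}=O(\rho)$. If the order of the quantile is irrational, the probability of uniqueness then tends to one. If the order is a reduced fraction with denominator $b$, this probability is asymptotically at least $(1-1/b)^m$, and an explicit distribution attains that value. For $p\ge m+1$ we also correct the penalty term of the error bound, and show by examples that the corrected term is attained.

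**Key words.** Functional data, regression quantiles, penalized splines, uniqueness, local limit theorem.

## 1 Introduction

A curve recorded on one day is often used to forecast a threshold that some quantity will exceed with a given risk on the next. A natural model for this purpose takes the conditional quantile of order $\alpha$ of a scalar $Y$, given a curve $X$, to be $\langle\Psi_\alpha,X\rangle$. It extends the regression quantiles of Koenker and Bassett (1978) to functional data.

Cardot, Crambes and Sarda (2005), hereafter CCS, proposed a penalized spline estimator of $\Psi_\alpha$. Their theorem has two parts. The first states that the estimator is unique with probability tending to one. The second bounds its error in terms of the smallest eigenvalue of a penalized design matrix. Later work concentrated on rates: see Crambes, Kneip and Sarda (2009) for least squares, Kato (2012) for quantile regression on principal components, and Kalogridis and Van Aelst (2019) for smooth robust losses.

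Uniqueness is delicate because the loss is piecewise linear. Koenker and Bassett (1978) characterize it, for a given sample, through the dual variables. Asymptotic studies usually secure it by a condition on the covariates. Chernozhukov and Fernández-Val (2011) impose a non-lattice condition, and Gibbs, Cherian and Candès (2025) treat partly penalized fits by giving the covariates a continuous perturbation. Koenker (2006) remarks informally that multiple solutions are common with discrete covariates and rational $\alpha$. We know of no earlier bound on their probability that covers discrete, continuous and singular distributions of the covariates alike.

We obtain such a bound for the estimator of CCS, and it is the best possible one. The hypotheses, (H.1)–(H.5) below, are theirs together with a Lipschitz condition on the error density and a restriction on the tuning parameters. If $\alpha$ has denominator $b$, the dimension of the set of solutions is asymptotically dominated by a binomial variable with parameters $m$ and $1/b$, and there is equality in an example. Hence, under these hypotheses, the uniqueness assertion holds for all distributions exactly when $\alpha$ is irrational. For $p\ge m+1$ we also examine the suggestion of CCS that a larger eigenvalue should give a faster rate. The gain can be smaller, by a power of $n$, than their theorem states.

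Section 2 recalls the estimator and section 3 states the results. Section 4 comments on them, and sections 5 and 6 contain the proofs.

## 2 Construction of the estimator

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X$ is a centered random element of $L^2([0,1])$ and

$$Y=\langle\Psi_\alpha,X\rangle+\epsilon,\qquad P(\epsilon\le0\mid X)=\alpha\in(0,1).$$

We write $\|\cdot\|$ for the $L^2$ norm and $\Gamma_X$ for the covariance operator. Prediction error is measured by $\|g\|_2^2=\langle\Gamma_Xg,g\rangle$.

Fix integers $q\ge m\ge1$. Let $\mathcal S$ be the space of $C^{q-1}$ splines of degree $q$ on $k=k_n$ equal subintervals of $[0,1]$. Put $l_\alpha(u)=|u|+(2\alpha-1)u$ and let $\rho=\rho_n>0$. The estimator is any minimizer over $s\in\mathcal S$ of

$$\frac1n\sum_{i=1}^nl_\alpha(Y_i-\langle s,X_i\rangle)+\rho\|s^{(m)}\|^2.\tag{1}$$

This is a convex quadratic program that is bounded below, so its solution set $\mathcal M_n$ is nonempty and convex. Two solutions differ by an element of $\mathcal P$, the space of polynomials of degree less than $m$. Thus $D_n=\dim\mathcal M_n$ lies in $\{0,\dots,m\}$, and uniqueness means $D_n=0$.

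With $B_1,\dots,B_{k+q}$ the normalized B-splines, the penalized design matrix $\widehat{\mathbf C}_\rho$ has entries

$$\frac1n\sum_{i=1}^n\langle B_j,X_i\rangle\langle B_l,X_i\rangle+\rho\langle B_j^{(m)},B_l^{(m)}\rangle .$$

## 3 Uniqueness and convergence results

The distribution of $(X,Y)$ does not depend on $n$. We use the following hypotheses.

**(H.1)** $\|X\|\le C_0$ almost surely.

**(H.2)** $\Psi_\alpha$ has a derivative of order $p'$ which is Hölder with exponent $p-p'\in[0,1]$, and $m\le p\le q$.

**(H.3)** $\Gamma_X$ is injective on $L^2([0,1])$.

**(H.4)** Given $X=x$, the error has a density $f_x$, and $\inf_xf_x(0)>0$. The $f_x$ have a common Lipschitz constant on a fixed neighborhood of zero.

**(H.5)** $\rho\to0$, $n\rho^2\to\infty$ and $k^{-2p}=O(\rho)$.

Set $\kappa=1/b$ if $\alpha$ is a reduced fraction with denominator $b$, and $\kappa=0$ if $\alpha$ is irrational.

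**Theorem 1.**

*(i) Under (H.1)–(H.5), for $j=1,\dots,m$,*

$$\limsup_{n\to\infty}P(D_n\ge j)\le P\big(\mathrm{Bin}(m,\kappa)\ge j\big).$$

*In particular, $\liminf_nP(D_n=0)\ge(1-\kappa)^m$.*

*(ii) For every rational $\alpha$ there is a distribution satisfying (H.1)–(H.4) under which $D_n$ converges in law to $\mathrm{Bin}(m,1/b)$, for all sequences $k_n\ge1$ and $\rho_n>0$.*

*(iii) Assume (H.1)–(H.5). If no nonzero $g\in\mathcal P$ satisfies $\langle g,X\rangle\in\mathbb Z$ almost surely, then $P(D_n=0)\to1$, whether or not $\alpha$ is rational.*

For the second result, let $\eta_n\ge\rho/k$ be a deterministic sequence such that $P(\lambda_{\min}(\widehat{\mathbf C}_\rho)\ge c\eta_n)\to1$ for some $c>0$. Put

$$\ell_n=\min\Big\{k,\Big(\frac{k\eta_n}{\rho}\Big)^{1/(2m)}\Big\},\qquad\omega_n=\frac{\rho^2}{k\eta_n}\,\ell_n^{2m-1}.$$

**Theorem 2.** *Let $q\ge p\ge m+1$ and assume (H.5).*

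*(i) Under (H.1)–(H.4), $\ \sup_{s\in\mathcal M_n}\|s-\Psi_\alpha\|_2^2=O_P(k^{-2p}+\omega_n)$.*

*(ii) For every $a>1$ there is a distribution satisfying (H.1)–(H.4), with $\Psi_\alpha(t)=t^m/m!$, that has the following property. Take*

$$\eta_n=k^{-1}\max\{k^{-a},\rho^{a/(2m+a)}\}.$$

*There are constants $c,C>0$ such that, with probability tending to one, $c\eta_n\le\lambda_{\min}(\widehat{\mathbf C}_\rho)\le C\eta_n$ and every $s\in\mathcal M_n$ satisfies*

$$c\,\omega_n\le\|s-\Psi_\alpha\|_2^2\le C\omega_n .$$

## 4 Some comments

(i) For the median with the usual penalty $m=2$, the worst limiting probability of uniqueness is $1/4$. For $\alpha=0.9$ it is $0.81$. The convexity argument of CCS locates the minimizers, but does not show that there is only one.

(ii) Hypotheses (H.1)–(H.3) are those of CCS, and (H.4) strengthens their continuity condition. Hypothesis (H.5) covers their choice $k\sim n^{1/(4p+1)}$, $\rho\sim n^{-2p/(4p+1)}$. The last step in the proof of their lemma 2 also uses $\rho\gg n^{-1/2}$. We do not know whether theorem 1(i) holds for smaller penalties, or for densities that are merely continuous.

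(iii) The bound stated by CCS is

$$O_P\Big(k^{-2p}+\frac1{n\eta_n}+\frac{\rho^2}{k\eta_n}+\rho k^{2(m-p)}\Big).$$

Its third term lacks the factor $\ell_n^{2m-1}$. In theorem 2(ii), take $m=a=2$, $p=q=3$, $k\sim n^{1/10}$ and $\rho\sim n^{-3/10}$. Then $\eta_n\sim n^{-1/5}$, and their hypotheses hold with their parameter $\delta=4/5$. Their bound is $O_P(n^{-1/2})$, whereas the error has order $n^{-7/20}$.

The discrepancy comes from the evaluation of the penalty cross term in their lemma 5. Our example uses a boundary effect of the kind found for smoothing splines by Rice and Rosenblatt (1983). With the general value $\eta_n=\rho/k$ of Cardot, Ferraty and Sarda (2003) one has $\ell_n=1$, so the corollary rate $n^{-2p/(4p+1)}$ of CCS is not affected.

(iv) The examples with $a$ near $1$ have almost the largest eigenvalue that (H.1) allows. Indeed, for $0<L\le k$ there are at least $cL$ splines with disjoint supports, norm one and $\|s^{(m)}\|\le CL^m$. (For bounded $L$, use the constant function.) Bessel's inequality and (4) below give $k\eta_n\le C(L^{-1}+\rho L^{2m})$. Taking for $L$ a small multiple of $\ell_n$ yields $k\eta_n\le C/\ell_n$, while the examples have $k\eta_n=\ell_n^{-a}$.

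It follows that $\omega_n\ge ck^{2m}/n$ if $\ell_n=k$, and $\omega_n\ge c\rho^{(2m+2)/(2m+1)}$ otherwise. So under (H.5) the bound of theorem 2(i) is never of smaller order than $n^{-p/(p+m)}$. No eigenvalue condition brings this bound close to the rate $n^{-2p/(2p+1)}$ of Stone (1982).

(v) Lemma 2 below is a penalized version of the finite-sample density formula of Koenker and Bassett (1978). For the asymptotics of basic solutions and of that formula in fixed dimension, see Knight (2008) and Portnoy (2012). Our weights $w(E)$ are those of an extended L-ensemble (see Barthelmé *et al.*, 2021), and the use of exterior algebra for such weights follows Lyons (2003).

## 5 Proof of theorem 1

We write $\Psi=\Psi_\alpha$. The constants $c,C>0$ do not depend on $n$, nor on the quantities $r$ and $\tau$ introduced below. Let $\pi_1,\pi_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that the first $m$ span $\mathcal P$. Put

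$$z(x)=(\langle x,\pi_l\rangle)_{l\le m},\qquad z_i=z(X_i),\qquad P_\beta=\sum_{l\le m}\beta_l\pi_l,\qquad\mathcal S_0=\mathcal S\cap\mathcal P^\perp .$$

**The example.** Let $X$ equal $\pi_l$ or $-\pi_l$ with probability $2^{-l-1}$ each, for $l\ge1$. Take $\Psi=0$ and an independent Gaussian error whose $\alpha$-quantile is zero. Then (H.1)–(H.4) hold.

For $s=P_\beta+s_0$ with $s_0\in\mathcal S_0$, criterion (1) is the sum of a strictly convex function of $s_0$ and of one function of each $\beta_l$. Let $N_l^\pm$ count the curves equal to $\pm\pi_l$. After multiplication by $n/2$, the function of $\beta_l$ has initial slope $-\alpha N_l^+-(1-\alpha)N_l^-$. The slope rises by one at each of $N_l^++N_l^-$ almost surely distinct points. A flat piece therefore occurs exactly when $b$ divides $N_l^+-N_l^-$.

Modulo $b$, the vector $(N_l^+-N_l^-)_{l\le m}$ is an irreducible aperiodic random walk on $(\mathbb Z/b\mathbb Z)^m$. Its law tends to the uniform law, which proves (ii).

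For (i) and (iii), we bound $D_n$ by the number of $m$ chosen dual variables that lie at an endpoint of their range. We then show that the law of these variables modulo one is asymptotically invariant when $\alpha$ is added to any one of them.

**Preliminaries.** We may assume that $\log f_x$ is Lipschitz on all of $\mathbb R$, uniformly in $x$, and that $c\le f_x(0)\le C$. To see this, choose $t_0$ so that on $[-t_0,t_0]$ the $f_x$ are uniformly Lipschitz, bounded above and below, and of mass at most $\min(\alpha,1-\alpha)/2$. Replace the two tails by exponential tails of the same masses, joined continuously.

Couple the old and new errors so that they are equal, or else lie outside $[-t_0,t_0]$ on the same side. The two criteria then differ by a constant on $\{\|s-\Psi\|<t_0/C_0\}$. By convexity and lemma 1 below, applied to the new model, they have the same minimizers with probability tending to one.

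With this reduction, for $\|h\|\le2$,

$$c\|h\|_2^2\le R(h):=\mathbb E[l_\alpha(\epsilon-\langle h,X\rangle)-l_\alpha(\epsilon)]\le C\|h\|_2^2,\tag{2}$$

since the conditional risk has zero derivative at the origin and second derivative $2f_x$. Moreover, the Kullback divergence between $f_x$ and its translate by $t$ is at most $Ct^2$ for $|t|\le1$, because it is bounded by the $\chi^2$ divergence.

Let $\Lambda_x$ be functions with a common Lipschitz constant, and put $W_i(h)=\Lambda_{X_i}(\epsilon_i-\langle h,X_i\rangle)-\Lambda_{X_i}(\epsilon_i)$. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, theorem 4.12) and (H.1) give

$$\mathbb E\sup_{\|h\|\le t}\Big|\sum_{i\le n}\big(W_i(h)-\mathbb EW_i(h)\big)\Big|\le Ct\sqrt n.\tag{3}$$

We also use standard properties of splines (de Boor, 1978). There is $s^\star\in\mathcal S$ with $\|s^\star-\Psi\|\le Ck^{-p}$ and $\|s^{\star(j)}\|_\infty\le C$ for all integers $j\le p$. In addition,

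$$\Big\|\sum_j\theta_jB_j\Big\|^2\asymp\frac{|\theta|^2}{k},\qquad\|g^{(m)}\|\le Ck^m\|g\|\quad(g\in\mathcal S).\tag{4}$$

**Setting aside $r$ observations.** Fix an integer $r\ge0$ and put $N=n-r$. For $V\in L^2([0,1])$ define

$$J_V(s)=\frac12\sum_{i\le N}l_\alpha(Y_i-\langle s,X_i\rangle)+\frac{n\rho}2\|s^{(m)}\|^2-\langle s,V\rangle .$$

The five lemmas that follow are proved in sections 5.1 to 5.5.

**Lemma 1.** *Fix $A,t>0$. With probability tending to one, for all $\|V\|\le A$ the minimizers of $J_V$ form a nonempty compact subset of $\{\|s-\Psi\|<t\}$.*

Let $(\varphi_l)$ be a basis of $\mathcal S_0$ whose $m$-th derivatives are orthonormal, with $\varphi_1$ a multiple of $\pi_{m+1}$. Put

$$\mathcal Kx=\frac1{n\rho}\sum_l\langle x,\varphi_l\rangle\varphi_l .$$

Poincaré's inequality gives $\|\mathcal Kx\|\le C\|x\|/(n\rho)$.

Let $\psi(e)=\alpha-1\{e<0\}$ and $V=\sum_{i>N}\psi(\epsilon_i)X_i$. On the open ball of center $\Psi$ and radius $\min_{i>N}|\epsilon_i|/C_0$, the function $J_V$ differs by a constant from $n/2$ times (1). This radius is positive and its law does not depend on $n$. By lemma 1, the two criteria have the same minimizers with probability tending to one.

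Now substitute $s+\mathcal KV$ for $s$. Up to a constant, $J_V$ becomes

$$J^\tau(s)=J_0(s)+\tau\cdot z(s),\qquad\tau=-z(V),$$

computed with the responses $Y_i-\langle\mathcal KV,X_i\rangle$, $i\le N$. Given $V$, this shift changes the law of the first $N$ observations by a Kullback divergence of at most $Cn\|\mathcal KV\|^2\le Cr^2/(n\rho^2)$, which tends to zero.

Let $\nu_r$ be the law of $-z(V)$, which has compact support, and let $D(\tau)$ be the dimension of the solution set of $J^\tau$. We have shown that, for fixed $r$,

$$P(D_n\ge j)=\int P(D(\tau)\ge j)\,\nu_r(d\tau)+o(1).\tag{5}$$

**A change of variables.** Put $I=[\alpha-1,\alpha]$. A spline $s$ minimizes $J^\tau$ if and only if, for some $\beta\in\mathbb R^m$ and $u\in I^N$,

$$s=P_\beta+\sum_{i\le N}u_i\mathcal KX_i,\qquad\sum_{i\le N}u_iz_i=\tau,\tag{6}$$

and $u_i=\psi(Y_i-\langle s,X_i\rangle)$ whenever this residual is not zero.

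Let $Z$ be the matrix with rows $z_i$, $i\le N$, and let $\Phi_{il}=\langle\varphi_l,X_i\rangle/\sqrt{n\rho}$. Subscripts select rows and columns. For $E\subset\{1,\dots,N\}$ put

$$w(E)=\det\begin{pmatrix}\Phi_E\Phi_E^\top&Z_E\\-Z_E^\top&0\end{pmatrix}=\sum_{|U|=|E|-m}\det(Z_E,\Phi_{E,U})^2.\tag{7}$$

Both expressions equal the coefficient of $t^m$ in $\det(\Phi_E\Phi_E^\top+tZ_EZ_E^\top)$. Thus $w(E)>0$ exactly when the $z_i$, $i\in E$, span $\mathbb R^m$ and the $X_i$, $i\in E$, are independent as linear forms on $\mathcal S$. Sums weighted by $w$ run over these sets.

For such a set $E$, choose a basis $B=B(E)\subset E$ greedily. At each step take the index whose $z_i$ is farthest from the span of those already chosen, and the smallest such index in case of a tie. Put $\Delta(E)=|\det Z_B|$.

Fix $\xi\in\mathbb R^m$ which almost surely does not lie in the span of any $m-1$ of the $z_i$. Almost every vector has this property, by Fubini's theorem. Write $\xi=\sum_{i\in B}\xi_iz_i$. Let $I_B$ be the product over $i\in B$ of $(\alpha-1,\alpha]$ if $\xi_i>0$, and of $[\alpha-1,\alpha)$ if $\xi_i<0$.

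A *configuration* is a pair $(\theta,E)$, where $\theta=(\beta,(X_i,e_i,v_i)_{i\le N})$ with $e_i\in\mathbb R\setminus\{0\}$ and $v_i\in I$. The measure $d\theta$ is the product of the laws of the $X_i$ and of Lebesgue measures. To a configuration we attach:

- the dual variables, $u_i=v_i$ for $i\in E$ and $u_i=\psi(e_i)$ otherwise;
- the spline $s$ given by the first formula in (6), and the vector $T=\sum_iu_iz_i$;
- the responses $Y_i=\langle s,X_i\rangle+e_i1\{i\notin E\}$ and errors $\epsilon_i=Y_i-\langle\Psi,X_i\rangle$;
- the weight $L=\prod_{i\le N}f_{X_i}(\epsilon_i)\prod_{i\in E}f_{X_i}(e_i)$.

Define a measure $M_\tau$ on configurations as follows. For each $E$ with $w(E)>0$, solve $T=\tau$ for $v_B$, and give the other coordinates of $\theta$ the density

$$w(E)\,\Delta(E)^{-1}\,L\;1\{v_B\in I_B\}.\tag{8}$$

Let $D^*$ be the number of $i\in B$ for which $v_i$ is an endpoint of $I$.

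**Lemma 2.** *The image of $M_\tau$ under $(\theta,E)\mapsto(X_i,Y_i)_{i\le N}$ is the law of the sample restricted to an event. Up to a null set, this event contains every sample for which the solution set of $J^\tau$ is nonempty and bounded. Moreover $D(\tau)\le D^*$, $M_\tau$-almost everywhere.*

In particular $M_\tau$ has mass at most one.

**Stability of the weight.** Put $\zeta_n=(n\rho^2)^{-1/8}$. Let $\Omega$ be the set of configurations for which $\|s-\Psi\|\le1$ and

$$\sum_{i\le N}\langle g,X_i\rangle^2\ge cn\|g\|^2\quad\text{for all polynomials $g$ of degree at most $m$},\tag{9}$$

$$\Big|\sum_{i\le N}\log\frac{f_{X_i}(\epsilon_i+\langle h,X_i\rangle)}{f_{X_i}(\epsilon_i)}\Big|\le\zeta_n\quad\text{for all }\|h\|\le\zeta_n^2/\sqrt n.\tag{10}$$

For small $c$, (9) has probability tending to one, by (H.3) and the law of large numbers. By (3) and the Kullback bound, the supremum over $h$ in (10) is $O_P(\zeta_n^2)$. Lemmas 1 and 2 then give $M_\tau(\Omega)\to1$, uniformly for bounded $\tau$.

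Start from a configuration in $\Omega$. Change at most $m+1$ of the $v_i$, and replace $E$ by a set $E'$ with $|E\triangle E'|\le2m$. Then $T$ moves by at most $(3m+1)C_0$, and $s$ moves by at most $C/(n\rho)=o(\zeta_n^2/\sqrt n)$. For large $n$, the new weight $L'$ satisfies

$$e^{-\zeta_n}\le L'/L\le e^{\zeta_n}\ \text{ if }E'=E,\qquad L'\ge cL\ \text{ in all cases}.\tag{11}$$

The first statement is (10). For the second, each index in $E\triangle E'$ also exchanges the factors $f_{X_i}(t)f_{X_i}(e_i)$ and $f_{X_i}(t+e_i)$, for some $|t|\le2C_0$. Their ratio is bounded above and below.

The next two lemmas show that $B$ is rarely ill-conditioned, and that $E$ is rarely reduced to $B$.

**Lemma 3.** *Assume (9). For a function $g\ge0$ on the subsets of $\{1,\dots,N\}$, put $\underline g(E)=\min\{g(E'):|E\triangle E'|\le2m\}$. Then*

$$\sum_Ew\,\Delta^{-3/2}\,\underline g\le C\sum_Ewg,\qquad\sum_{|E|=m}w\,\underline g\le C\rho\sum_Ewg .$$

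**Lemma 4.** *For large $n$ and every $\tau$,*

$$\int_\Omega\Delta^{-1/2}\,dM_\tau\le C,\qquad M_\tau(\Omega\cap\{|E|=m\})\le C\rho^{1/3}.$$

The last lemma contains the arithmetic.

**Lemma 5.** *Fix $\varepsilon>0$. Let $y_0,\dots,y_m$ lie in the support of $z(X)$, with $|\det(y_1,\dots,y_m)|\ge\varepsilon$, and let $t\in\mathbb R^m$ satisfy $|t|\le\sqrt r/\varepsilon$. Let $I_*$ be a product of $m$ copies of $I$, each with one endpoint removed. Draw $\tau$ from $\nu_r$ and, independently, $v_0$ uniformly on $I$. Define $v=(v_1,\dots,v_m)$ by*

$$\tau=t+\sum_{i=0}^mv_iy_i .$$

*Given $v\in I_*$, the probability that at least $j$ coordinates of $v$ are endpoints of $I$ is at most $P(\mathrm{Bin}(m,\kappa)\ge j)+o_r(1)$. Here $o_r(1)\to0$ as $r\to\infty$, uniformly in the $y_i$, $t$ and $I_*$. Under the hypothesis of theorem 1(iii), the same holds with $\kappa=0$.*

**Conclusion.** Put $M=\int M_\tau\,\nu_r(d\tau)$. By (5) and lemmas 1 and 2,

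$$P(D_n\ge j)\le M(D^*\ge j)+o(1).$$

When $|E|>m$, let $i_0=\min(E\setminus B)$. A *fiber* is obtained by fixing $E$ and all coordinates of $\theta$ except $v_B$ and $v_{i_0}$. By (8), the conditional law of $M$ on a fiber has density proportional to $L$ with respect to the conditional law in lemma 5. In that lemma we take $I_*=I_B$, $y_0=z_{i_0}$, $(y_1,\dots,y_m)=(z_i)_{i\in B}$ and $t=\sum_{i\notin B\cup\{i_0\}}u_iz_i$.

Let $0<\varepsilon<1$. Call a fiber regular if it meets $\Omega$, $\Delta(E)\ge\varepsilon$ and $|t|\le\sqrt r/\varepsilon$. We have $|t|\le|\tau|+C$ and $\int|\tau|\,d\nu_r\le C\sqrt r$. By lemma 4 and Markov's inequality, the mass outside the regular fibers is at most $C\sqrt\varepsilon+o(1)$.

On a regular fiber, (11) shows that $L$ is constant up to a factor $e^{2\zeta_n}\to1$. Lemma 5 therefore gives

$$\limsup_nP(D_n\ge j)\le P(\mathrm{Bin}(m,\kappa)\ge j)+o_r(1)+C\sqrt\varepsilon .$$

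Let $r\to\infty$ and then $\varepsilon\to0$. This proves (i), and the last assertion of lemma 5 gives (iii). ∎

### 5.1 Proof of lemma 1

We may take $t\le1$. By (2), (3) and (H.5), uniformly over $\|V\|\le A$ and over splines with $\|s-\Psi\|=t$,

$$\frac2{n\rho}\big(J_V(s)-J_V(s^\star)\big)\ge\frac c\rho\|s-\Psi\|_2^2+\|s^{(m)}\|^2-O_P(1).$$

The infimum over this sphere of the sum of the first two terms tends to infinity. Otherwise, some sequence on the sphere would be bounded in the Sobolev space $H^m$ and satisfy $\|s-\Psi\|_2\to0$. A subsequence would converge in $L^2$ to a function $s_\infty$ with $\|s_\infty-\Psi\|=t$ and $\|s_\infty-\Psi\|_2=0$, contradicting (H.3).

For large $n$ the spline $s^\star$ lies inside the sphere, and the lemma follows by convexity. ∎

### 5.2 Proof of lemma 2

Fix the curves, the set $E$ and the signs of the $e_i$, $i\notin E$. The variables $e_i$, $i\in E$, and $v_i$, $i\notin E$, do not affect the sample, and they integrate to one.

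By (7), the map $(\beta,v_E)\mapsto(Y_E,T)$ has Jacobian $w(E)$ in absolute value. The map $v_B\mapsto T$ has Jacobian $\Delta(E)$. So at $T=\tau$ the affine map $(\beta,v_{E\setminus B},e_{E^c})\mapsto(Y_i)_{i\le N}$ has Jacobian $w(E)/\Delta(E)$, which is the factor in (8). It remains to count the triples $(E,s,u)$ that represent a given sample.

*There is at most one.* A representation satisfies (6), so $s$ is a minimizer. From $l_\alpha(e)/2\ge u_ie$ we get

$$J^\tau(s')\ge J^\tau(s)+\frac{n\rho}2\|(s'-s)^{(m)}\|^2,$$

with equality exactly when the residual signs of $s'$ are compatible with $u$. Hence the minimizers are the splines $s+P_\gamma$ whose residual signs are compatible with $u$.

For $i\in B$, compatibility forces $z_i\cdot\gamma=0$ if $u_i$ is interior to $I$. This gives $D(\tau)\le D^*$. It forces $z_i\cdot\gamma\le0$ if $u_i=\alpha$, and $z_i\cdot\gamma\ge0$ if $u_i=\alpha-1$. Since $u_B\in I_B$, we obtain

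$$\xi\cdot\gamma=\sum_{i\in B}\xi_i\,z_i\cdot\gamma<0\quad\text{unless }\gamma=0.$$

So $s$ is the only minimizer that maximizes $\xi\cdot z(s)$. Then $E$ is its set of zero residuals, and $u$ is determined because $w(E)>0$.

*There is almost surely one when the solution set is nonempty and bounded.* That set is then a polytope. Take a vertex $s$ maximizing $\xi\cdot z(s)$, a vector $u$ as in (6), and the set $E$ of zero residuals. The $z_i$, $i\in E$, span $\mathbb R^m$ because $s$ is a vertex. A linear relation on $\mathcal S$ among the $X_i$, $i\in E$, would impose the same relation on the $Y_i$, which has probability zero. Thus $w(E)>0$.

Suppose that $u_i=\alpha$ for some $i\in B$. If some $z_l$ with $l\in E\setminus B$ is outside the span of $(z_{i'})_{i'\in B\setminus\{i\}}$, then $u_i$ is a nonconstant affine function of $u_{E\setminus B}$. By the change of variables above, this case has probability zero.

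Otherwise there is $\gamma$ with $z_i\cdot\gamma=-1$ and $z_l\cdot\gamma=0$ for all other $l\in E$. Adding a small positive multiple of $P_\gamma$ to $s$ gives another minimizer. Hence $-\xi_i=\xi\cdot\gamma\le0$, that is, $\xi_i>0$. The case $u_i=\alpha-1$ is symmetric, so $u_B\in I_B$. ∎

### 5.3 Proof of lemma 3

We begin with the second inequality. Let $|E|=m$ and $w(E)>0$. Choose $\beta$ so that $\langle\varphi_1-P_\beta,X_i\rangle=0$ for $i\in E$. Keeping only the term $U=\{1\}$ in (7), and using (9), we get

$$\sum_{i\notin E}w(E\cup\{i\})\ge\frac{w(E)}{n\rho}\sum_{i\le N}\langle\varphi_1-P_\beta,X_i\rangle^2\ge\frac{c\,w(E)}\rho .$$

Multiply by $\underline g(E)\le g(E\cup\{i\})$ and sum over $E$. Each set of size $m+1$ appears at most $m+1$ times, which gives the inequality.

For the first inequality, identify functions on subsets with elements of the exterior algebra of $\mathbb R^N$, with the Euclidean norm. For a vector $y$,

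$$(y\wedge F)(A)=\sum_{i\in A}\pm\,y_iF(A\setminus\{i\}),\qquad\|y\wedge F\|\le|y|\,\|F\|.$$

Let $W$ be exterior multiplication by the product of the columns of $Z$. We claim that, for every $F$,

$$\sum_{E:\ \operatorname{rank}Z_E=m}\Delta(E)^{-3/2}(WF)(E)^2\le Cn^m\|F\|^2.\tag{12}$$

Run the greedy procedure on a set $A$. Let $d_1(A),d_2(A),\dots\le C_0$ be the successive distances, and $o_1(A),o_2(A),\dots$ the Gram–Schmidt unit vectors. When $Z_A$ has rank at least $l$, put

$$F_l(A)=\big(Zo_l(A)\wedge\dots\wedge Zo_1(A)\wedge F\big)(A).$$

Let $\Sigma_l$ be the sum of $(d_1\cdots d_l)^{-3/2}F_l^2$ over these sets. Then $\Sigma_0=\|F\|^2$, and $\Sigma_m$ is the left side of (12). It suffices to prove $\Sigma_l\le Cn\Sigma_{l-1}$.

Let $\mathcal C$ be the class of sets of rank at least $l-1$ with given first $l-1$ greedy indices. On $\mathcal C$, the quantities $d_1,\dots,d_{l-1}$ and $o_1,\dots,o_{l-1}$ are constant. Removing any other index from a set of $\mathcal C$ leaves it in $\mathcal C$. Put $H=F_{l-1}1_{\mathcal C}$.

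Let $o$ be a unit vector orthogonal to $o_1,\dots,o_{l-1}$. For $d>0$, let $y$ have entries $(z_i\cdot o)1\{|z_i\cdot o|\le d\}$. These entries vanish at the given greedy indices. So for $A\in\mathcal C$ with $d_l(A)\le d$,

$$(Zo\wedge Zo_{l-1}\wedge\dots\wedge Zo_1\wedge F)(A)=(y\wedge H)(A).$$

Expand $o_l(A)$ in a fixed orthonormal basis of $\{o_1,\dots,o_{l-1}\}^\perp$. Since $|y|^2\le nd^2$, the Cauchy–Schwarz inequality gives

$$\sum_{A\in\mathcal C,\ 0<d_l(A)\le d}F_l(A)^2\le mnd^2\|H\|^2.$$

Summing over the ranges $d/2<d_l\le d$, with $d=C_02^{-i}$ and $i\ge0$, yields $\sum_{A\in\mathcal C,\,d_l>0}d_l^{-3/2}F_l^2\le Cn\|H\|^2$. Multiply by $(d_1\cdots d_{l-1})^{-3/2}$ and sum over the disjoint classes $\mathcal C$. This proves (12).

By integration over level sets, we may now assume that $g$ is an indicator. By (7), $w$ is a sum of squares of functions $Q$ in the range of $W$, so it is enough to treat one such $Q$.

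Put $\sigma=\det(Z^\top Z)$, which is at least $(cn)^m$ by (9). The operator $W/\sqrt\sigma$ is a partial isometry, so $Q=WW^*Q/\sigma$. The operator $WW^*$ links only sets with $|E\triangle E'|\le2m$. Wherever $\underline g=1$, we therefore have $Q=WF$ with $F=W^*(gQ)/\sigma$. Since $\|F\|^2\le\|gQ\|^2/\sigma$, inequality (12) gives

$$\sum_E\Delta^{-3/2}Q^2\underline g\le C\sum_EQ^2g.$$

This completes the proof. ∎

### 5.4 Proof of lemma 4

Put $g(\theta,E)=L\,1\{|T-\tau|\le(3m+1)C_0\}$. Since $dT=\Delta(E)\,dv_B$, the measure $\int M_{\tau'}\,d\tau'$ has density $wL$ with respect to $d\theta$. Each $M_{\tau'}$ has mass at most one, so

$$\int\sum_Ewg\,d\theta\le C.\tag{13}$$

Take a configuration in $\Omega$ with $T=\tau$. By (11), $L\le C\underline g(\theta',E)$ for every $\theta'$ obtained from $\theta$ by changing $v_B$ within $I^m$. Average this inequality over $v_B$ and insert it in (8). For every function $F\ge0$ of the curves and of $E$, we obtain

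$$\int_\Omega F\,dM_\tau\le C\int_{\{(9)\text{ holds}\}}\sum_EF\,w\,\Delta^{-1}\,\underline g\,d\theta .$$

With $F=\Delta^{-1/2}$, lemma 3 and (13) give the first assertion. With $F=1\{|E|=m\}$, Hölder's inequality and lemma 3 bound the inner sum by

$$\Big(\sum_Ew\Delta^{-3/2}\underline g\Big)^{2/3}\Big(\sum_{|E|=m}w\underline g\Big)^{1/3}\le C\rho^{1/3}\sum_Ewg,$$

and (13) gives the second assertion. ∎

### 5.5 Proof of lemma 5

The measure $\nu_r$ is the law of a sum of $r$ independent copies of $-\psi(\epsilon)z(X)$. The variable $\psi(\epsilon)$ is centered and independent of $X$. The summand is therefore bounded and centered, and its covariance is nonsingular by (H.3). Let $\phi$ be the centered Gaussian density with this covariance.

Let $G$ be the closed group generated by the differences of points in the support of the summand. That support contains $-\alpha y$ and $(1-\alpha)y$ for every $y$ in the support of $z(X)$. Hence

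$$y_i\in G\quad\text{and}\quad\alpha(y_i-y_0)\in G,\qquad0\le i\le m.\tag{14}$$

In suitable linear coordinates, $G=\mathbb R^{m_1}\times\mathbb Z^{m-m_1}$. The measure $\nu_r$ is carried by a coset of $G$. Let $\lambda_r$ be the invariant measure on this coset, normalized to have mean density one in $\mathbb R^m$.

The local limit theorem of Stone (1967) covers the lattice, non-lattice and mixed cases. It states that

$$r^{m/2}\nu_r(A)=\phi(t/\sqrt r)\,\lambda_r(A)+o_r(1).\tag{15}$$

Here $A$ is an $m_1$-dimensional cube of fixed side in a connected component of the coset, at bounded distance from $t$. The error is uniform in $t$ and in the position of $A$.

Formula (15) extends uniformly to all convex Borel sets contained in a ball of fixed radius around $t$. Such a set meets boundedly many components. In each of them, the cubes of a grid of mesh $h$ that meet the boundary of its section have total volume $O(h)$. Approximate from inside and outside, let $r\to\infty$, and then let $h\to0$.

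The set $I_*$ is a disjoint union of $2^m$ convex pieces, on each of which the number of endpoint coordinates is constant. For each $v_0$, the values of $\tau$ with $v\in I_*$ form a fundamental domain of the lattice generated by $y_1,\dots,y_m$. By (14), this domain has $\lambda_r$-measure $|\det(y_1,\dots,y_m)|\ge\varepsilon$. Also, $\phi(t/\sqrt r)$ is bounded below in terms of $\varepsilon$. We may therefore replace $\nu_r$ by $\lambda_r$ in the conditional probability, at a cost $o_r(1)$.

For $x\in\mathbb R^m$, carry $\lambda_r$ to the coordinates $v$ defined by $\tau=x+\sum_{i\ge1}v_iy_i$. The resulting measure is $\mathbb Z^m$-periodic, and it induces a probability $Q_x$ on the torus $(\mathbb R/\mathbb Z)^m$. This probability depends only on $x$ modulo $G$. After the replacement, the law of $v$ modulo one is

$$\bar Q=\int_IQ_{t+v_0y_0}\,dv_0 .$$

Adding $\alpha$ to the $i$-th coordinate sends $Q_x$ to $Q_{x-\alpha y_i}$, which equals $Q_{x-\alpha y_0}$ by (14). In the integral, this amounts to replacing $v_0$ by $v_0-\alpha$. The integrand has period one because $y_0\in G$. So $\bar Q$ is invariant when $\alpha$ is added to any single coordinate.

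If $\alpha$ is irrational, these translations generate a dense subgroup of the torus. Then $\bar Q$ is uniform, and endpoints have probability zero.

If $\alpha$ has denominator $b$, the law $\bar Q$ is unchanged when we add to the coordinates independent variables, uniform on $\{0,1/b,\dots,(b-1)/b\}$. The two endpoints of $I$ are a single point modulo one. Given $v$, the translated coordinates hit this point independently, each with probability $0$ or $1/b$. This is the binomial bound.

Finally, if $G\ne\mathbb R^m$, there is $\beta\ne0$ with $\beta\cdot G\subset\mathbb Z$, so that $\langle P_\beta,X\rangle\in\mathbb Z$ almost surely. The hypothesis of theorem 1(iii) thus forces $G=\mathbb R^m$, and $\bar Q$ is again uniform. ∎

## 6 Proof of theorem 2

We keep the reduction on the errors made in section 5. Write $\mu=k\eta_n$, $\ell=\ell_n$, $\omega=\omega_n$ and

$$\|g\|_*^2=\|g\|_2^2+\rho\|g^{(m)}\|^2.$$

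By (H.1), the empirical covariance operator differs from $\Gamma_X$ by $O_P(n^{-1/2})=o_P(\mu)$ in norm. By (4), the ratio $k\lambda_{\min}(\widehat{\mathbf C}_\rho)/\mu$ therefore lies between constant multiples of

$$\inf_{g\in\mathcal S\setminus\{0\}}\frac{\|g\|_*^2}{\mu\|g\|^2}+o_P(1).\tag{16}$$

### 6.1 The upper bound

The eigenvalue hypothesis, (16) and (4) give, for large $n$ and all $g\in\mathcal S$,

$$\|g\|\le C\mu^{-1/2}\|g\|_*,\qquad\|g^{(m)}\|\le C\ell^m\mu^{-1/2}\|g\|_*.\tag{17}$$

The Gagliardo–Nirenberg inequality on $[0,1]$ reads

$$\|g^{(m-1)}\|_\infty\le C\|g\|^{1/(2m)}\big(\|g\|+\|g^{(m)}\|\big)^{1-1/(2m)}.\tag{18}$$

Since $p\ge m+1$, the derivatives $s^{\star(m)}$ and $s^{\star(m+1)}$ are bounded. Integration by parts, (17) and (18) yield

$$\rho\,|\langle s^{\star(m)},g^{(m)}\rangle|\le C\rho\|g^{(m-1)}\|_\infty\le C\sqrt\omega\,\|g\|_*.\tag{19}$$

The increment of criterion (1) from $s^\star$ to $s^\star+g$ is

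$$\mathcal J(g)=R(s^\star-\Psi+g)-R(s^\star-\Psi)+\rho\|g^{(m)}\|^2+2\rho\langle s^{\star(m)},g^{(m)}\rangle+\mathbb G(g),$$

where $\mathbb G$ is the centered empirical part. By (3), (17) and $n\rho^2\to\infty$,

$$\mathbb E\sup_{\|g\|_*\le t}|\mathbb G(g)|\le\frac{Ct}{\sqrt{n\mu}}=o(t\sqrt\omega).\tag{20}$$

Put $t_n^2=\|s^\star-\Psi\|^2+\omega$. By lemma 1, with probability tending to one every minimizer $s^\star+\widehat g$ has $\|\widehat g\|\le1$. If $\|\widehat g\|_*>At_n$, convexity provides a multiple $g$ of $\widehat g$ with $\|g\|\le1$, $\|g\|_*=At_n$ and $\mathcal J(g)\le0$. But (2), (19) and (20) give, uniformly over such $g$,

$$\mathcal J(g)\ge\big(cA^2-CA-C-o_P(1)\big)t_n^2 .$$

For a large constant $A$ this is a contradiction. Hence, with probability tending to one, every minimizer satisfies

$$\|\widehat g\|_*^2\le C\big(\|s^\star-\Psi\|^2+\omega\big),\tag{21}$$

which proves (i).

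### 6.2 The examples

Choose a level $i\ge0$ with probability proportional to $2^{-i(a-1)}$, and then a dyadic interval of length $2^{-i}$ uniformly. Choose uniformly one of the first $m$ orthonormal polynomials on that interval, and extend it by zero. Let $X$ be this function multiplied by a random sign. Take an independent Gaussian error whose $\alpha$-quantile is zero.

Let $\Pi_i$ be the orthogonal projection on piecewise polynomials of degree less than $m$ at level $i$. Then $\|g\|_2^2$ is a constant multiple of $\sum_i2^{-ia}\|\Pi_ig\|^2$, and (H.1)–(H.4) hold. Since $\|g-\Pi_ig\|\le C2^{-im}\|g^{(m)}\|$, we have for all $\lambda\ge1$

$$\|g\|^2\le C\big(\lambda^a\|g\|_2^2+\lambda^{-2m}\|g^{(m)}\|^2\big).\tag{22}$$

For the stated $\eta_n$ we have $\ell=\min\{k,\rho^{-1/(2m+a)}\}\to\infty$, $\mu=\ell^{-a}$ and $\rho\ell^{2m}\le\mu$. If $\ell<k$, take $\lambda=\ell$ in (22). If $\ell=k$, take for $\lambda$ a large multiple of $k$ and use (4). In both cases $\|g\|_*^2\ge c\mu\|g\|^2$ on $\mathcal S$.

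Next fix a spline $\chi$ of degree $q$ on $[0,\infty)$, with integer knots and bounded support, such that

$$\chi^{(m-1)}(0)=1,\qquad\int_0^\infty t^j\chi(t)\,dt=0\quad(j<m).$$

To construct it, start from a multiple of $(1-t)_+^q$ and correct its moments with $m$ consecutive B-splines supported in $[1,\infty)$. Their moment matrix is invertible, because convolution with a B-spline preserves the degree of a polynomial.

Put $g_0(t)=\chi(t/h)$, where $h=\lceil k/\ell\rceil/k\asymp1/\ell$. Then $g_0\in\mathcal S$, and $\Pi_ig_0=0$ whenever $[0,2^{-i}]$ contains the support of $g_0$. For large $n$, it follows that

$$\|g_0\|^2\asymp\ell^{-1},\qquad\|g_0\|_*^2\le C\mu/\ell,\qquad\langle\Psi^{(m)},g_0^{(m)}\rangle=-h^{1-m}.$$

With (16), this proves the assertion on the eigenvalue.

Here $\Psi\in\mathcal S$, so we take $s^\star=\Psi$. The remaining statements hold with probability tending to one, for all minimizers $\Psi+\widehat g$. By (21), $\|\widehat g\|_*^2\le C\omega$, which is the upper bound.

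For the lower bound, take $g=\varepsilon\rho\ell^m\mu^{-1}g_0$, which satisfies $\|g\|\to0$. By (2) and (20),

$$\mathcal J(g)\le\big(C\varepsilon^2-c\varepsilon+o_P(1)\big)\omega .$$

Fixing a small $\varepsilon$ gives $\mathcal J(\widehat g)\le-c\omega$. In $\mathcal J(\widehat g)$, the risk and the quadratic penalty are nonnegative, and the empirical part is $o_P(\omega)$. The cross term equals $2\rho\big(\widehat g^{(m-1)}(1)-\widehat g^{(m-1)}(0)\big)$. With (17) and (18), we deduce

$$c\,\omega\le\rho\|\widehat g^{(m-1)}\|_\infty\le C\omega\Big(\frac{\mu\|\widehat g\|^2}{\omega}\Big)^{1/(4m)}.$$

Thus $\|\widehat g\|^2\ge c\omega/\mu$, while $\|\widehat g^{(m)}\|^2\le C\ell^{2m}\omega/\mu$ by (17). Inequality (22) with $\lambda=A\ell$ now gives

$$c\,\omega\le CA^a\|\widehat g\|_2^2+CA^{-2m}\omega .$$

For a large constant $A$ this yields $\|\widehat g\|_2^2\ge c\,\omega$, which proves (ii). ∎
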